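# An Area Law and Fuel Bounds for Collision-Free Spacecraft Formations on Near-Circular Orbits of a Slightly Oblate Planet

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many spacecraft can remain within a distance $R$ of an uncontrolled near-circular target while staying a distance $d$ apart, and what it costs to hold more. The dynamics are the full nonlinear $J_2$ equations, and the thrust programs are arbitrary. Let $a$ and $n$ be the orbit radius and mean motion, and let $\epsilon=J_2(R_\oplus/a)^2$. All results assume that $\epsilon+R/a$ is sufficiently small compared with $d/R$, and their constants depend only on the inclination.

Keplerian motion accommodates order $(R/d)^3$ spacecraft without thrust. For $\epsilon>0$, the permanent thrust-free capacity is shown to be $O((R/d)^2)$. Exact solutions attain this order at every non-equatorial, non-critical inclination. On a non-equatorial orbit, permanently holding $f(R/d)^3$ spacecraft with $f\gg d/R$ requires a mean thrust of order at least $\epsilon n^2Rf^2$ per spacecraft. This order is attained for each small fixed $f$. At the critical inclination it is attained uniformly for small $f\ge(d/R)^{2/5}$.

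At non-equatorial, non-critical inclinations, permanent passive radial/cross-track safety of $2\le N\ll(R/d)^2$ spacecraft costs order $\epsilon n^2d\sqrt N$ each. Equatorial orbits are exceptional: under a stronger smallness assumption, an along-track travelling wave restores the cubic capacity, up to logarithmic factors, with no first-order fuel cost.

**Keywords:** Spacecraft formation flying; Projected circular orbit; $J_2$ perturbation; Formation capacity; Minimum-fuel maintenance; Passive safety

## 1. Introduction

Distributed apertures and proposed orbital data centers call for many spacecraft to fly close together for years (Sabol et al., 2001; Agüera y Arcas et al., 2025; Pénot and Balakrishnan, 2026). Their references are usually periodic solutions of the Clohessy–Wiltshire equations, such as the projected circular orbit (PCO).

Lee et al. (2026) select the entry phase of a PCO to minimize the transfer energy, and then cancel perturbations by feedback for the rest of the mission. This raises the question of how much maintenance effort is unavoidable. Many missions require only that the spacecraft stay together and do not collide. A different geometry, phase schedule or control law might meet those requirements for much less fuel, or for none.

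The effect of oblateness on particular formations is well understood. Schaub and Alfriend (2001) matched secular drift rates to obtain $J_2$-invariant relative orbits, and Baresi and Scheeres (2017) computed bounded relative motion numerically. Morgan et al. (2012) used concentric relative ellipses to obtain swarms that stay collision-free over long simulations. Vadali et al. (2002) reduced and balanced fuel use by slowly rotating the phases of a formation.

Passive safety is usually obtained by separating relative eccentricity and inclination vectors (D'Amico and Montenbruck, 2006), and this has been extended to large swarms (Koenig and D'Amico, 2018; McKeen and Manchester, 2026). In Keplerian motion, stacking such patterns along track gives a cubic number of spacecraft.

It is also classical that near-circular orbits with equal periods and nodal rates have nearly equal inclinations, so that neighboring planes intersect near the highest latitude. A limit valid for all formations needs more than this observation. It must allow arbitrary maneuvers, including continual reshuffling and collision avoidance. Matching thrust-free formations must also survive the nonlinear terms for all time.

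The contributions are listed below. Each holds under the smallness assumption (A1) of Section 2.2.

- **A bound for all control laws.** On a non-equatorial orbit, one inequality relates the number of spacecraft, the lifetime and the fuel (Theorem 1).
- **A sharp area law.** At non-equatorial, non-critical inclinations, the permanent thrust-free capacity has order $(R/d)^2$ in the exact dynamics (Theorem 2 and Corollary 1).
- **Matching powered formations.** The fuel bound has the correct order at each small fixed filling fraction. Its quadratic dependence on that fraction is attained at the critical inclination, in the range given in Theorem 3.
- **The price of passive safety.** At non-equatorial, non-critical inclinations, the optimal mean thrust has order $\epsilon n^2d\sqrt N$ for $2\le N\ll(R/d)^2$ (Theorem 4).
- **An equatorial exception.** The thrust-free upper bound persists on the equator. Under a stronger smallness assumption, however, second-order thrust supports a nearly cubic number of spacecraft (Theorem 5).

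Section 2 sets up the model, and Section 3 designs the nominal formations. Section 4 proves the bounds. Section 5 gives their physical scales, and Section 6 concludes. Appendix A constructs the exact thrust-free orbits.

## 2. System Modeling and Problem Statement

### 2.1. Equations of Motion and Target Orbit

Units are chosen so that the gravitational parameter, $a$ and $n$ equal one. Each spacecraft obeys

$$
\ddot{\boldsymbol r}=-\nabla U(\boldsymbol r)+\boldsymbol u,\qquad
U=-\frac1{|\boldsymbol r|}+\frac{\epsilon}{2|\boldsymbol r|^3}\left(\frac{3r_3^2}{|\boldsymbol r|^2}-1\right),
\tag{1}
$$

with locally integrable thrust $\boldsymbol u$. Without thrust, the total energy $E$ and the polar angular momentum $H$ are conserved exactly.

Fix an inclination $0<I<\pi$. Near the circular orbits of this inclination, use the coordinates $(E,H,\zeta,\theta,\Omega)$. Here $\zeta\in\mathbb C$ is the eccentricity vector measured from the node, $\theta$ is the mean argument of latitude, and $\Omega$ is the node.

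The uncontrolled rates of $(\theta,\Omega,\zeta)$ are $((-2E)^{3/2},0,0)+O(\epsilon)$. From each of these variables, subtract the zero-mean $\theta$-antiderivative of the oscillating part of its first-order rate, divided by $(-2E)^{3/2}$. This smooth change of coordinates is $O(\epsilon)$-close to the identity. With the same symbols, the exact uncontrolled equations become

$$
\dot\theta=(-2E)^{3/2}+\epsilon\Theta+\epsilon^2\rho_1,\qquad
\dot\Omega=\epsilon W+\epsilon^2\rho_2,\qquad
\dot\zeta=i\epsilon\Pi\zeta+\epsilon^2\rho_3 .
\tag{2}
$$

The $\rho_k$ are smooth in the coordinates and in $\epsilon$, and are independent of $\Omega$. The classical secular rates $\Theta,W,\Pi$ depend only on $(E,H,|\zeta|^2)$ (Brouwer, 1959). In particular,

$$
W=-\frac{3H}{2L^3G^5},\qquad \Pi=\frac{3(5H^2-G^2)}{4L^3G^6},\qquad
L=(-2E)^{-1/2},\quad G=L\sqrt{1-|\zeta|^2}.
\tag{3}
$$

The change of coordinates preserves two symmetries of Eq. (1):

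$$
(\theta,\zeta)\mapsto(\theta+\pi,-\zeta),\qquad\qquad
(t,\theta,\Omega,\zeta)\mapsto(-t,-\theta,-\Omega,\bar\zeta).
\tag{4}
$$

The first is inversion through the origin. The second is time reversal combined with a half-turn about an equatorial axis.

For fixed $(E,H)$, the map $\zeta|_{\theta=0}\mapsto-\zeta|_{\theta=\pi}$ is $-\mathrm{id}+O(\epsilon)$. It therefore has a unique nearby fixed point $\zeta_*(E,H,\epsilon)=O(\epsilon)$. By Eq. (4) and uniqueness, $\zeta_*$ is real, and $\zeta$ is $2\pi$-periodic in $\theta$ along its orbit.

The **target** follows this orbit with $E_0=-1/2$, $H_0=\cos I$ and $\theta_0(0)=\Omega_0(0)=0$. It is the perturbed counterpart of a circular orbit, and one revolution takes a time $T_0=2\pi+O(\epsilon)$. For $I=0$, the target follows the circular equatorial orbit of energy $-1/2$. The target is a reference point and need not be occupied.

### 2.2. Problem Statement

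Let $\boldsymbol q_j=(x_j,y_j,z_j)$ be the radial, along-track and cross-track position of chaser $j$ relative to the target. An **$(R,d)$-formation** on $[0,T]$ consists of $N$ solutions of Eq. (1) with

$$
|\boldsymbol q_j(t)|\le R,\qquad |\boldsymbol q_j(t)-\boldsymbol q_k(t)|\ge d\quad(j\ne k).
$$

The initial states may be chosen freely. The **filling fraction** and **mean thrust** are

$$
f=N\left(\frac dR\right)^3,\qquad \bar u=\frac1{NT}\sum_{j=1}^N\int_0^T|\boldsymbol u_j|\,dt .
$$

A formation is **permanent** if $T=\infty$, in which case $\bar u$ denotes the upper limit of these averages.

A formation is **passively safe** if, whenever all thrusters are switched off, the $(x,z)$ projections stay at least $d$ apart for the next revolution of the target. This criterion does not rely on along-track separation.

Put $\eta=\epsilon+R$. The standing assumption is:

**(A1)** $\epsilon>0$, $0<d\le R$, and $\eta R\le c_0d$, where $c_0=c_0(I)>0$ is sufficiently small.

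No relation between the sizes of $\epsilon$ and $R$ is imposed. The positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $I$.

### 2.3. Relative Motion Model

For $0<I<\pi$, define the relative elements $\xi=(b,\lambda,e,\iota)$ by

$$
\begin{aligned}
b&=E-E_0, & \lambda&=\theta-\theta_0+(\Omega-\Omega_0)\cos I, & e&=\zeta-\zeta_0,\\
\iota_1&=\frac{b\cos I-(H-H_0)}{\sin I}, & \iota_2&=(\Omega-\Omega_0)\sin I .
\end{aligned}
$$

Write $e=e_1+ie_2$, $\iota=\iota_1+i\iota_2$ and $e\cdot\iota=e_1\iota_1+e_2\iota_2$, and set

$$
s=\tfrac32\sin^2I,\qquad \varpi=\tfrac34(5\cos^2I-1).
$$

The inclination is **critical** if $\varpi=0$.

For $I=0$, use instead the averaged mean longitude $\theta$, and the averaged eccentricity and inclination vectors $\zeta,\iota$ measured from a fixed axis. In that case $\lambda=\theta-\theta_0$, and $b,e$ are defined as before.

The **nominal position** $\hat{\boldsymbol q}$ is given by

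$$
\hat x=-e_1\cos\theta_0-e_2\sin\theta_0,\quad
\hat y=\lambda+2e_1\sin\theta_0-2e_2\cos\theta_0,\quad
\hat z=\iota_1\sin\theta_0-\iota_2\cos\theta_0 .
\tag{5}
$$

**Lemma 1 (Relative motion).** *Near the target, $|\xi|$ is comparable to $|\boldsymbol r-\boldsymbol r_0|+|\dot{\boldsymbol r}-\dot{\boldsymbol r}_0|$. While $\xi=O(R)$,*

$$
\boldsymbol q=\hat{\boldsymbol q}+(2b,0,0)+O(\eta R).
\tag{6}
$$

*For $0<I<\pi$, there is a constant $\beta$ such that the uncontrolled motion satisfies*

$$
\begin{aligned}
\dot b&=0, & \dot\lambda&=-3b+\epsilon\beta\iota_1+O(\eta|b|+\epsilon\eta R),\\
\dot\iota_1&=0, & \dot\iota_2&=\epsilon s\iota_1+O(\epsilon|b|+\epsilon\eta R),\\
&& \dot e&=i\epsilon\varpi e+O(\epsilon\eta R).
\end{aligned}
\tag{7}
$$

*For $I=0$, it satisfies $\dot b=0$ and*

$$
\dot\lambda=-3b+O(\eta|b|+\epsilon\eta R),\quad
\dot e=\tfrac32i\epsilon e+O(\epsilon\eta R),\quad
\dot\iota=-\tfrac32i\epsilon\iota+O(\epsilon\eta R).
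\tag{8}
$$

*Thrust adds $O(|\boldsymbol u|)$ to each equation.*

*Proof.* The coordinate map and its inverse have bounded derivatives. This gives the comparability and the thrust terms.

For a circular Keplerian target, linearizing the position gives $\hat{\boldsymbol q}+(2b,0,0)$ (D'Amico and Montenbruck, 2006). The actual derivative and frame differ from the Keplerian ones by $O(\epsilon)$, and the Taylor remainder is $O(R^2)$. This proves Eq. (6).

Next subtract the target's Eq. (2) from the chaser's. The $\rho_k$ terms contribute $O(\epsilon^2R)$. Also $|\zeta|^2-|\zeta_0|^2=O(\eta R)$ and $(-2E)^{3/2}-1=-3b+O(b^2)$. Expanding the secular rates, with $\partial_HW=-3/2$ at the circular reference, gives Eq. (7).

For $I=0$, the same averaging applies in the equatorial coordinates. The secular rates depend only on $(E,|\zeta|^2,|\iota|^2)$. At the reference, the two vectors turn at rates $\epsilon(W+\Pi)=3\epsilon/2$ and $\epsilon W=-3\epsilon/2$. Subtraction gives Eq. (8). ∎

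For a Lipschitz reference $\xi^*(t)$, define its **defect** $\Delta(t)$ as the norm of the difference between $\dot\xi^*$ and the exact uncontrolled vector field at $\xi^*$.

**Lemma 2 (Velocity bound and exact steering).**

1. *If $|\boldsymbol q|\le R$ and $\int|\boldsymbol u|\,dt\le R$ on an interval of length at least one, then $\xi=O(R)$ there.*
2. *Suppose $\xi^*=O(R)$ and $\Delta=O(\epsilon R)$. Then Eq. (1) has a solution with $\xi=\xi^*+O(\epsilon R)$ and*
$$
\int_k^{k+1}|\boldsymbol u|\,dt\le C\int_k^{k+1}\Delta\,dt,\qquad k=0,1,\ldots
$$

*Proof.* On a unit subinterval, the mean relative inertial velocity has norm at most $2R$. The relative acceleration has norm at most $CR+|\boldsymbol u|$. This proves part 1.

For part 2, put $\Delta_k=\int_k^{k+1}\Delta\,dt$. By Grönwall's inequality, the free motion $\boldsymbol r$ starting at $\xi^*(k)$ stays within $C\Delta_k$ of the reference until time $k+1$.

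Add a cubic polynomial $\boldsymbol p$ that leaves the initial position and velocity unchanged and corrects both terminal values. Its first two derivatives, and $\boldsymbol p$ itself, are $O(\Delta_k)$. The required thrust is

$$
\ddot{\boldsymbol p}+\nabla U(\boldsymbol r+\boldsymbol p)-\nabla U(\boldsymbol r)=O(\Delta_k).
$$

Concatenating these arcs proves the claim. ∎

## 3. Nominal Formation Design

The prefix $\delta$ denotes a difference between two chasers. Equation (5) gives

$$
|(\delta\hat x,\delta\hat y)|\ge|\delta e|-|\delta\lambda|,\qquad
|\delta\hat y|\ge|\delta\lambda|-2|\delta e|,
\tag{9}
$$

$$
|(\delta\hat x,\delta\hat z)|\ge\frac{|\delta e\cdot\delta\iota|}{|\delta e|+|\delta\iota|}.
\tag{10}
$$

For Eq. (10), the matrix taking $(\cos\theta_0,\sin\theta_0)$ to $(\delta\hat x,\delta\hat z)$ has determinant $-\delta e\cdot\delta\iota$ and norm at most $|\delta e|+|\delta\iota|$.

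Below, $D=8d$ and $\mathbb Z^2$ is identified with the Gaussian integers.

### 3.1. Block Design for Inclined Orbits

Canceling differential nodal drift is expensive. The following design lets the drift carry blocks of spacecraft across the formation, and uses thrust mainly to turn them around.

Choose $h$ and $A$ with

$$
1\le A\le \frac R{10h},\qquad \ell:=D\sqrt A\le h\le \frac R{50}.
$$

Assign one chaser to each choice of labels

$$
\begin{aligned}
\alpha&\in8h\mathbb Z^2, & |\alpha|&\le R/10, &\qquad g&\in3\ell\mathbb Z^2, & |g|&\le h,\\
v&\in D\mathbb Z^2, & |v|&\le\ell, & \lambda&\in D\mathbb Z, & |\lambda|&\le h .
\end{aligned}
$$

Its $\lambda$ is constant, and its other reference elements are

$$
p=g\exp(i\epsilon st/A)+v,\quad
e=\alpha\exp(i\epsilon\varpi t)+p,\quad
\iota=p_1+iAp_2,\quad b=\tfrac13\epsilon\beta\iota_1 .
\tag{11}
$$

**Lemma 3 (Block design).** *There are at least $chR^2/d^3$ chasers. Their nominal positions lie within $R/2$ of the target and are at least $2d$ apart. Each reference has defect*

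$$
\Delta\le C\epsilon\left(|\varpi|h+\frac hA+\ell+\eta R\right).
\tag{12}
$$

*Proof.* The number of labels is at least $c(R/h)^2(h/\ell)^2(\ell/d)^2(h/d)$. Since $|p|\le2h$,

$$
|\hat{\boldsymbol q}|\le|\lambda|+2|e|+|\iota|\le5h+2R/5\le R/2 .
$$

If two chasers have different $\alpha$, then $|\delta e|\ge4h$ and $|\delta\lambda|\le2h$, so Eq. (9) separates them. If they differ only in $\lambda$, their separation is at least $D$.

In the remaining cases, Eq. (10) bounds the separation below by

$$
\frac{\delta p_1^2+A\,\delta p_2^2}{2(|\delta p_1|+A|\delta p_2|)} .
$$

For equal $g$, both components of $\delta p$ belong to $D\mathbb Z$, so this is at least $D/2$. For different $g$, one has $|\delta p|\ge\ell$. Cauchy–Schwarz then gives the lower bound $\ell/(2\sqrt{1+A})\ge D/(2\sqrt2)>2d$.

Finally, differentiation of Eq. (11) yields

$$
|\dot e-i\epsilon\varpi e|\le C\epsilon h(|\varpi|+A^{-1}),\qquad
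|\dot\iota_1|\le\frac{C\epsilon h}A,\qquad
\dot\iota_2-\epsilon s\iota_1=-\epsilon sv_1 .
$$

The choice of $b$ cancels the leading terms of $\dot\lambda$ in Eq. (7). Moreover, $b=O(\epsilon R)$ and $\dot b=O(\epsilon^2R)$. Equation (12) follows. ∎

### 3.2. Travelling-Wave Design for Equatorial Orbits

On the equator, $e$ and $\iota$ rotate in opposite directions. Every pair therefore periodically loses the protection of Eq. (10). The next design lets this happen to different layers at different times, and spreads the affected layers along track.

For $h\ge D$, put

$$
\kappa=\frac Dh,\qquad \gamma(\psi)=\max\{|\cos\psi|,\kappa\},\qquad
\Lambda(\psi)=16h\int_0^\psi\frac{d\psi'}{\gamma(\psi')} .
$$

Use the layers $k=0,\ldots,\lfloor1/\kappa\rfloor$, each with members $v\in D\mathbb Z^2$, $|v|\le h$. With $\psi=3\epsilon t+k\kappa$, set

$$
e=v\exp(3i\epsilon t/2),\quad \iota=e\exp(-i\psi),\quad
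\lambda=\Lambda(\psi)-\Lambda(3\epsilon t),\quad b=-\dot\lambda/3 .
\tag{13}
$$

Both vectors follow their natural leading-order precession.

**Lemma 4 (Travelling wave).** *There are at least $c(h/d)^3$ chasers. Their nominal positions lie within $Ch\log(2/\kappa)$ of the target and are at least $2d$ apart.*

*Proof.* The count is immediate. The radius bound follows by integrating $1/\gamma$ over an interval of length at most one. Within a layer, $\delta\lambda=0$ and $|\delta e|\ge D$, so Eq. (9) applies.

Consider different layers with phases $\psi,\psi'$. Put $\Psi=|\psi-\psi'|\ge\kappa$, and let $\gamma^*$ be the maximum of $\gamma$ between these phases. Then

$$
|\delta\lambda|\ge16h\Psi/\gamma^*\ge4d .
$$

Suppose the nominal separation is less than $2d$. Equation (9) gives $|\delta\lambda|\le4|\delta e|$, and hence

$$
4h\Psi\le\gamma^*|\delta e|\le2h\gamma^* .
\tag{14}
$$

Thus $\gamma^*\ge2\Psi>\kappa$. It follows that $\gamma^*$ is a value of $|\cos|$ on the interval, and that $|\cos\psi|\ge\gamma^*-\Psi\ge\gamma^*/2$. Also,

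$$
|\delta\iota-\delta e\exp(-i\psi)|\le h\Psi\le\tfrac14\gamma^*|\delta e| .
$$

Consequently $|\delta e\cdot\delta\iota|\ge\gamma^*|\delta e|^2/4$ and $|\delta e|+|\delta\iota|\le9|\delta e|/4$. By Eqs. (10) and (14), the separation is at least $\gamma^*|\delta e|/9\ge4D/9>2d$, a contradiction. ∎

## 4. Capacity and Fuel Analysis

### 4.1. A Bound for Arbitrary Thrust Programs

**Theorem 1 (Flattening and capacity bound).** *Assume (A1) and $0<I<\pi$. For every $(R,d)$-formation on a finite interval $[0,T]$, there is a time at which*

$$
\left(\frac1N\sum_jz_j^2\right)^{1/2}\le CR\left(\eta+\frac1{\epsilon T}+\sqrt{\frac{\bar u}{\epsilon R}}\right).
\tag{15}
$$

*Consequently, for finite or infinite $T$,*

$$
f\le C\left(\frac dR+\frac1{\epsilon T}+\sqrt{\frac{\bar u}{\epsilon R}}\right).
\tag{16}
$$

*If the $(y,z)$ projections also stay $d$ apart, Eq. (16) holds with $N(d/R)^2$ in place of $f$.*

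*Proof.* Equation (15) is trivial for $T<4T_0$, so suppose $T\ge4T_0$. Let $t_k$ be the times at which $\theta_0\equiv\pi/2\pmod{2\pi}$. At least $T/(2T_0)$ complete windows $[t_k,t_{k+1}]$ lie in $[0,T]$.

Fix a chaser and put $V=\int_0^T|\boldsymbol u|\,dt$. Call a window *calm* if the thrust integral over it is at most $R$. The union $S$ of the calm windows has at most $1+V/R$ components. Lemmas 1 and 2 give, on $S$,

$$
\begin{aligned}
\frac d{dt}(b\lambda)&=-3b^2+O(\eta R|b|+R|\boldsymbol u|),\\
\frac d{dt}(\iota_1\iota_2)&=\epsilon s\iota_1^2+O\bigl(\epsilon(|b|+\eta R)|\iota_1|+R|\boldsymbol u|\bigr).
\end{aligned}
\tag{17}
$$

Write $\|g\|^2=T^{-1}\int_Sg^2dt$, and integrate Eq. (17) over $S$. There are two cases for the boundary terms.

- If $V\ge R$, they total at most $C(1+V/R)R^2\le CRV$.
- If $V<R$, then $S$ is one interval of length at least $T/2$. On it, $b$ and $\iota_1$ vary by at most $CV$, because only thrust changes them. The boundary terms are at most $CR(\|b\|+V)$ and $CR(\|\iota_1\|+V)$, respectively.

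In both cases, Cauchy–Schwarz and $s>0$ give

$$
\begin{aligned}
\|b\|^2&\le C\left(\eta R+\frac RT\right)\|b\|+\frac{CRV}T,\\
\|\iota_1\|^2&\le C\left(\|b\|+\eta R+\frac R{\epsilon T}\right)\|\iota_1\|+\frac{CRV}{\epsilon T}.
\end{aligned}
$$

Solving these inequalities in turn yields

$$
\|\iota_1\|^2\le C\left(\eta^2R^2+\frac{R^2}{\epsilon^2T^2}+\frac{RV}{\epsilon T}\right).
\tag{18}
$$

At the start of a calm window, Eq. (6) gives $z(t_k)=\iota_1(t_k)+O(\eta R)$. Since $|\dot\iota_1|\le C|\boldsymbol u|$,

$$
z(t_k)^2\le C\int_{t_k}^{t_{k+1}}(\iota_1^2+R|\boldsymbol u|)\,dt+C\eta^2R^2 .
$$

For any other window, $z(t_k)^2\le R^2\le R\int_{t_k}^{t_{k+1}}|\boldsymbol u|\,dt$. Average these inequalities over all windows and chasers, and use Eq. (18). Then Eq. (15) holds at some $t_k$.

Let $h$ be the right side of Eq. (15). At that time, at least $N/2$ chasers have $|z_j|\le\sqrt2h$. Their disjoint balls of radius $d/2$ lie in a cylinder of volume $O(R^2(h+d))$. Thus $Nd^3\le CR^2(h+d)$, which gives Eq. (16) by (A1).

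For separated projections, comparison of areas gives $Nd^2\le CR(h+d)$. The permanent case follows by letting $T\to\infty$. ∎

The last assertion applies to PCO arrays. A permanent aperture with a fixed positive projected filling fraction needs $\bar u$ of order at least $\epsilon R$ once $R/d$ is large, whatever its phase schedule. Concentric PCOs, which have $\lambda=0$ and $\iota=2ie$, attain this order by Lemma 2.

### 4.2. Thrust-Free and Powered Formations

**Lemma 5 (Exact concentric relative orbits).** *Assume (A1), $0<I<\pi$ and $\varpi\ne0$. For every $0<\varrho\le R$, there is an uncontrolled solution of Eq. (1) such that, for all $t\in\mathbb R$,*

$$
|b|+|\lambda|+|\iota|+\bigl||e|-\varrho\bigr|\le C\eta R .
$$

The proof is given in Appendix A.

**Theorem 2 (Permanent thrust-free formations).** *Assume (A1), $0<I<\pi$ and $\varpi\ne0$. There is a permanent $(R,d)$-formation with zero thrust and $N\ge R^2/(36d^2)$.*

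*Proof.* Put $K=\lfloor R/(6d)\rfloor$, and apply Lemma 5 with $\varrho=2dj$ for $j=1,\ldots,K$.

A time shift by $lT_0$, followed by a rotation that undoes the target's nodal advance, maps the target to itself. It therefore maps each of these chasers to another exact solution, with elements $\xi(t+lT_0)$. For $lT_0\le C/\epsilon$, Eq. (7) gives, uniformly in $t$,

$$
e(t+lT_0)=e(t)\exp(i\epsilon\varpi lT_0)+O(\eta R).
$$

Since $\varpi\ne0$, one can choose $6j$ such shifts whose angles are equally spaced up to $O(\epsilon)$. Do this for every $j$, and add one chaser at the target.

Different rings are radially separated by $2d-O(\eta R)$. Within a ring, the ideal chord has length $4dj\sin(\pi/(6j))\ge2d$. Hence all pairs satisfy $|\delta e|\ge2d-O(\eta R)$ and $\delta\lambda=O(\eta R)$.

Equations (6) and (9), with (A1), give separation at least $d$. The radius is at most $2R/3+O(\eta R)\le R$. Finally, $N=1+3K(K+1)\ge(K+1)^2\ge R^2/(36d^2)$. ∎

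**Theorem 3 (Powered formations).** *Assume (A1) and $0<I<\pi$.*

1. *If $d/R\le f\le c$, there is a permanent formation of filling fraction at least $f$ with $\bar u\le C\epsilon Rf$.*
2. *If $I$ is critical and $(d/R)^{2/5}\le f\le c$, there is one with $\bar u\le C\epsilon Rf^2$.*

*Proof.* Use Lemma 3 with $h=C_1fR$. Choose $C_1\ge8$ large enough to obtain the required count, and $c$ small enough that $h\le R/50$.

For part 1, take $A=1$. Then $\ell=8d\le h$, and Eq. (12) gives $\Delta\le C\epsilon Rf$.

For part 2, take $A=R/(10h)$. Then

$$
\ell\le8df^{-1/2}\le8Rf^2\le h,\qquad h/A\le CRf^2,\qquad \eta R\le d\le Rf^2 .
$$

Since $\varpi=0$, Eq. (12) gives $\Delta\le C\epsilon Rf^2$.

Lemma 2 realizes these references with the stated thrust. The actual positions differ from the nominal ones by $O(\eta R)$, so (A1) preserves the radius and separation constraints. ∎

When $\epsilon=0$, the references in part 1 have zero defect. This recovers the cubic thrust-free capacity of Keplerian motion.

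**Corollary 1 (Area law and cost of filling a volume).** *Assume (A1) and $0<I<\pi$. Let $N_0$ be the largest size of a permanent thrust-free formation. Let $u^*(f)$ be the infimum of $\bar u$ over permanent formations of filling fraction at least $f$.*

1. *If $I$ is non-critical, then $c(R/d)^2\le N_0\le C(R/d)^2$. The upper bound also holds at the critical inclination.*
2. *If $Cd/R\le f\le c$, then $c\epsilon Rf^2\le u^*(f)\le C\epsilon Rf$.*
3. *If $I$ is critical and $(d/R)^{2/5}\le f\le c$, then $c\epsilon Rf^2\le u^*(f)\le C\epsilon Rf^2$.*
4. *A thrust-free formation with $f\ge Cd/R$ lasts at most $C/(\epsilon f)$.*

*Proof.* When $f\ge Cd/R$ with $C$ large, the first term of Eq. (16) can be absorbed into the left side. This also covers part 3 when $c$ is small. Combine Theorems 1–3. ∎

### 4.3. Cost of Passive Safety

**Theorem 4 (Passive safety).** *Assume (A1), $0<I<\pi$ and $\varpi\ne0$. Every passively safe formation with $N\ge2$ and $T\ge T_1:=3\pi/(\epsilon|\varpi|)$ satisfies*

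$$
\bar u\ge c\epsilon d\sqrt N .
$$

*Conversely, for $2\le N\le c(R/d)^2$, there is a permanent passively safe formation with $\bar u\le C\epsilon d\sqrt N$.*

*Proof.* Put $\sigma=\max\{d/2,d\sqrt N/12\}$. Packing in the $(x,z)$ plane gives $\sigma\le CR$.

Consider a time block of length $T_1$, and measure time from its start. Call a chaser *frugal* if its thrust integral over the block is at most $c_1\sigma$, where $c_1$ is small. Lemmas 1 and 2 apply to frugal chasers throughout the block.

Take two frugal chasers. During a one-revolution coast, $b,e,\iota$ change by $O(\epsilon R)$. Freeze these elements at time $t$, and let $\theta_0$ vary. By passive safety and Eq. (6), the possibly degenerate ellipse

$$
\mathcal E_t:\ \theta_0\mapsto(2\delta b+\delta\hat x,\ \delta\hat z)
$$

stays at least $d/2$ from the origin.

Integrating the equation for $\lambda$ shows that the block average of each frugal chaser's $b$ is $O(\eta R)$. Hence $b=O(\eta R+c_1\sigma)$ throughout the block, and $\delta b=O(\eta R)$ at some time.

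At that time, the center of $\mathcal E_t$ lies inside the disc of radius $d/2$ that the curve avoids. The ellipse is therefore nondegenerate and surrounds the origin. Its winding number cannot change, so it surrounds this disc throughout the block. In particular,

$$
\delta e\cdot\delta\iota\ne0,\qquad |\delta e|\ge d/2,\qquad |\delta\iota|\ge d/2 .
\tag{19}
$$

Suppose that $|\delta e(0)|$ and $|\delta\iota(0)|$ are both at least $\sigma$. Equation (7) gives

$$
\begin{aligned}
\delta e(t)&=\delta e(0)\exp(i\epsilon\varpi t)+O(\eta R+c_1\sigma),\\
\delta\iota(t)&=\delta\iota(0)+i\epsilon st\,\delta\iota_1(0)+O(\eta R+c_1\sigma).
\end{aligned}
$$

The first leading term turns through $3\pi$. The second moves along a line, turns through less than $\pi$, and has norm at least $c\sigma$, since the shear has a bounded inverse. The two leading terms are therefore parallel at one time and antiparallel at another.

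For small $c_1$ and $c_0$, the actual product $\delta e\cdot\delta\iota$ changes sign. This contradicts Eq. (19). Thus every frugal pair initially has $|\delta e|<\sigma$ or $|\delta\iota|<\sigma$.

If $N\le36$, then $\sigma=d/2$ and at most one chaser is frugal. If $N>36$, fix one frugal chaser. By Eq. (19), packing in the two vector planes bounds the number of frugal chasers by

$$
2(1+4\sigma/d)^2\le N/2 .
$$

At least half of the chasers therefore spend more than $c_1\sigma$ in every block. Summing over complete blocks proves the lower bound.

For the upper bound, take the $N$ points $v\in D\mathbb Z^2$ nearest the origin. Use the standard parallel-vector design $e=\iota=v$, $b=\lambda=0$. Its defect is $O(\epsilon d\sqrt N)$, and Eq. (10) gives projected separation at least $4d$. Steering and a subsequent one-revolution coast change this separation by $O(\eta R)$. Lemma 2 completes the proof. ∎

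### 4.4. Equatorial Orbits

**Theorem 5 (Equatorial exception).** *Assume (A1) and $I=0$.*

1. *Every permanent thrust-free formation has $N\le(1+4R/d)^2$.*
2. *If also $\eta R^2\le c_0d^2$, there is a permanent formation with*
$$
N\ge\frac{c(R/d)^3}{\log^3(2R/d)},\qquad \bar u\le C\epsilon\eta\frac{R^2}d .
$$

*Proof.* In part 1, boundedness of $\lambda$ in Eq. (8) forces $b=O(\epsilon\eta R)$. Over a time $C/\epsilon$, therefore, $\lambda$ is constant and $e,\iota$ rotate uniformly, all up to $O(\eta R)$.

Consider the times at which the in-plane phase $\theta_0-3\epsilon t/2$ returns to its initial value modulo $2\pi$. At these times, all $(x,y)$ positions equal their initial values up to $O(\eta R)$. The cross-track phase $\theta_0+3\epsilon t/2$ advances, modulo $2\pi$, in steps of $6\pi\epsilon+O(\epsilon^2)$.

Each pair consequently has $\delta z=O(\eta R)$ at one of these times. Its initial $(x,y)$ separation must be at least $d/2$. Planar packing proves part 1.

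For part 2, use Lemma 4 with $h=c_2R/\log(2R/d)$, where $c_2$ is small enough that the nominal radius is at most $R/2$. If $h<D$, then $R/d$ is bounded, and one chaser at the target suffices. Otherwise Eq. (13) gives

$$
|b|\le\frac{C\epsilon h}\kappa\le\frac{C\epsilon R^2}d\le Cc_0d,\qquad
|\dot b|\le\frac{C\epsilon^2h}{\kappa^2}\le C\epsilon R .
$$

By Eq. (8), the defect satisfies

$$
\Delta\le|\dot b|+C(\eta|b|+\epsilon\eta R)=O(\epsilon R).
$$

The total variation of $\Lambda'$ over one period is at most $32h/\kappa$. Thus the long-time average of $|\dot b|$ is $O(\epsilon^2R^2/d)$, and that of $\Delta$ is $O(\epsilon\eta R^2/d)$.

Apply Lemma 2. Each position error is $O(|b|+\eta R)\le Cc_0d$, so both constraints hold. ∎

For fixed $R/d$, part 2 gives $\bar u/(\epsilon R)\to0$ as $\eta\to0$. Since its filling fraction greatly exceeds $d/R$ when $R/d$ is large, the non-equatorial hypothesis in Theorem 1 cannot be removed.

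## 5. Numerical Scales

Table 1 restores the physical units. The numerical column uses the values $n=1.1068\times10^{-3}\,\mathrm{rad/s}$ and $R=1\,\mathrm{km}$ of Lee et al. (2026), for which $\epsilon\approx9.3\times10^{-4}$.

**Table 1.** Dimensional scales in the bounds.

| Quantity | Scale | Approximate value |
|---|---|---|
| Length that must be small compared with $d$ | $(\epsilon+R/a)R$ | 1.1 m |
| Time unit in the lifetime bound | $1/(\epsilon n)$ | 11 days |
| Thrust unit in Corollary 1 | $\epsilon n^2R$ | 36 m/s per year |

These are scales only. The inclination-dependent constants, including $c_0$, have not been evaluated, and no simulation is used in the proofs.

## 6. Conclusion

For small formations about a near-circular target, under (A1), arbitrarily weak oblateness reduces the permanent thrust-free capacity from a volume law to at most an area law. The area law is attained by exact solutions at every non-equatorial, non-critical inclination. On non-equatorial orbits, no choice of geometry or feedback avoids a first-order fuel cost for filling a fixed fraction of the volume when $R/d$ is large. On the equator, under the stronger assumption of Theorem 5, a travelling wave recovers nearly cubic capacity at second-order cost.

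The dependence on a vanishing filling fraction remains open at non-critical, non-equatorial inclinations, where Corollary 1 leaves a gap between $f^2$ and $f$. Drag, higher harmonics and navigation errors are outside the model.

## Appendix A. Construction of Exact Concentric Relative Orbits

This appendix proves Lemma 5. It combines a finite Birkhoff normal form (Siegel and Moser, 1971) with the usual construction of periodic orbits by reversibility (Lamb and Roberts, 1998). All estimates are uniform in small $\epsilon$.

### A.1. Normal Form of the Return Map

Put $p=(E,H)$, and consider successive crossings of $\theta\in2\pi\mathbb Z$. By Eq. (2), the return map, elapsed time and nodal advance have the forms

$$
\zeta_+=\zeta+\epsilon F,\qquad t_+-t=2\pi L^3+\epsilon g_1,\qquad \Omega_+-\Omega=\epsilon g_2 .
$$

The functions $F,g_1,g_2$ are smooth in $(\zeta,p,\epsilon)$. At $\epsilon=0$, one has $F=2\pi iL^3\Pi\zeta$ and $g_2=2\pi L^3W$, while $g_1$ depends only on $(p,|\zeta|^2)$.

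This is a return map of a reduced Hamiltonian system, so it preserves a smooth area form. It fixes $\zeta_*$. Since $\varpi\ne0$, a linear change $\mathrm{id}+O(\epsilon)$ in $\zeta-\zeta_*$ makes its derivative a rotation through $\epsilon\alpha$, with $\alpha$ smooth and bounded away from zero. Call the new coordinate $w$.

Remove the monomials $w^j\bar w^k$ with $j-k\ne1$, successively through degree six. Their coefficients are $O(\epsilon^2)$, because $F$ commutes with rotations at $\epsilon=0$. The divisors are

$$
\exp(i(j-k)\epsilon\alpha)-\exp(i\epsilon\alpha).
$$

Each divisor is $\epsilon$ times a smooth nonvanishing function. Every coordinate change is therefore smooth in $(p,\epsilon)$, equals $\mathrm{id}+O(\epsilon)$, and leaves $F|_{\epsilon=0}$ unchanged.

The remaining terms cannot change $|w|$ below degree seven. Otherwise the map or its inverse would send a small disc strictly inside itself, contradicting area preservation.

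Similarly, the monomials with $j\ne k$ in the time and node increments are removed through degree six by adding real polynomials $\chi_1,\chi_2=O(\epsilon|w|)$ to $t,\Omega$. The divisors are now $\exp(i(j-k)\epsilon\alpha)-1$. The result is

$$
\begin{aligned}
w&=\zeta-\zeta_*+O(\epsilon|w|),\\
(t+\chi_1)_+-(t+\chi_1)&=\nu_1+O(\epsilon|w|^7),\\
(\Omega+\chi_2)_+-(\Omega+\chi_2)&=\epsilon\nu_2+O(\epsilon|w|^7),\\
w_+&=w\exp(i\epsilon\nu_3)+O(\epsilon|w|^7).
\end{aligned}
\tag{A.1}
$$

The real vector $\nu$ is smooth in $\epsilon$ and $Y=(p,J)$, where $J=|w|^2$, and $\partial_J\nu_1=O(\epsilon)$. At $\epsilon=0$, it equals $2\pi L^3(1,W,\Pi)+O(J^3)$.

At the circular reference, Eq. (3) gives

$$
\partial_HW=-\frac32,\qquad
\det\frac{\partial(W,\Pi)}{\partial(H,G)}=-\frac92(1+5\cos^2I)\ne0 .
$$

Also, $\nu_1$ determines $L$ when $\epsilon=0$, and $\partial_JG=-1/2$ at the reference. Thus $Y\mapsto\nu(Y)$ has a uniformly Lipschitz local inverse.

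The implicit function theorem also gives a curve $Y_J=(p_0+O(J),J)$ on which $\nu_1,\nu_2$ equal their target values.

### A.2. Exact Matching of the Drifts

Fix $0<\varrho\le R$ and put $m=\lceil1/(\epsilon\varrho^3)\rceil$. In the coordinate $w$, the real ray $\zeta>\zeta_*$ is a curve $\arg w=\varphi(|w|)$ with bounded $\varphi'$. It depends smoothly on $p$.

For $Y=Y_{\varrho^2}+O(\varrho^3)$, start on this ray with $|w_0|^2=J$ and $t=\theta=\Omega=0$. Write $w_k,t_k,\Omega_k$ for the values at crossing $k$. Induction in Eq. (A.1) gives, for $0\le k\le m$,

$$
|w_k|=|w_0|+O(\varrho^4),\qquad |w_k|^2=J+O(\varrho^5).
$$

Summing the increments, with arguments lifted continuously, yields

$$
\begin{aligned}
t_k&=k\nu_1(Y)+O(\eta\varrho),\\
\Omega_k&=k\epsilon\nu_2(Y)+O(\eta\varrho),\\
\arg w_k-\varphi(|w_k|)&=k\epsilon\nu_3(Y)+O(\varrho^2).
\end{aligned}
\tag{A.2}
$$

Hence the continuous map

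$$
\tilde\nu(Y)=\left(\frac{t_m}m,\ \frac{\Omega_m}{m\epsilon},\ \frac{\arg w_m-\varphi(|w_m|)}{m\epsilon}\right)
$$

satisfies $\tilde\nu(Y)=\nu(Y)+O(\varrho^4)$.

Let $\nu_1^*,\nu_2^*$ be the target values. Let $\nu_3^*$ be a multiple of $2\pi/(m\epsilon)$ nearest to $\nu_3(Y_{\varrho^2})$. Then $\nu^{-1}(\nu^*)=Y_{\varrho^2}+O(\varrho^3)$. For small $\varrho$, the map

$$
Y\longmapsto\nu^{-1}\bigl(\nu^*+\nu(Y)-\tilde\nu(Y)\bigr)
$$

sends the closed ball of radius $\varrho^3$ about $\nu^{-1}(\nu^*)$ into itself. Brouwer's fixed-point theorem gives a point with $\tilde\nu(Y)=\nu^*$.

For this orbit, $\zeta$ is real at crossings $0$ and $m$. Over these $m$ revolutions, its elapsed time and nodal advance equal those of the target exactly.

Apply the reversing symmetry in Eq. (4) at both crossings. The sequence $|\zeta_k-\zeta_*|$ is even about $0$ and $m$. The time and node offsets from the target are odd about $0$ and $m$. All three sequences are therefore $2m$-periodic, and are bounded by their values for $0\le k\le m$.

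By Eq. (A.2), each offset is linear in $k$ up to $O(\eta\varrho)$, and it vanishes at $k=0$ and $k=m$. It is thus $O(\eta\varrho)$ for every $k$. In addition,

$$
p=p_0+O(\varrho^2),\qquad |\zeta_k-\zeta_*|=\varrho+O(\eta\varrho).
$$

These estimates give the bounds of Lemma 5 at all times $kT_0$. Equation (7) extends them to the intervening times. ∎
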